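# Sharp Thresholds for the Depth and Scope of Graph Neural Networks on Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A shaDow-GNN embeds a node by passing messages inside a subgraph around it, called its scope. Zeng et al. showed that such a model can beat the 1-dimensional Weisfeiler-Lehman test (1-WL), using small regular graphs as witnesses. We determine when it distinguishes *all* nodes of *almost all* $d$-regular graphs, for every fixed $d\ge3$. Let $\lambda=d(d-1)^{2L+1}/(2(d-2)n)$. We prove that (1) the $L$-hop scopes become pairwise non-isomorphic at the sharp threshold $\lambda=\log n$; (2) a model with $L+1$ layers distinguishes all nodes at the sharp threshold $\Psi(\lambda)=\log n$, where $\Psi$ is given by a variational formula for an entropy of random tries; and (3) this second threshold is at most one hop beyond the first. For infinitely many $n$, no number of layers can save that hop. The model uses no node features, root marks, distance labels or pooling, and its scopes have $\Theta(\sqrt{n\log n})$ nodes.

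## 1 Introduction

Message passing Graph Neural Networks (GNNs) are limited by 1-WL [2]. On a regular graph without features, they give every node the same embedding. Zeng et al. [1] overcome this by running an $L'$-layer GNN on the $L$-hop subgraph of each target, with $L'>L$. Their theorem [1, Theorem 3.4] says that the resulting shaDow-GNN is strictly more discriminative than 1-WL. Strictness is shown by separating two nodes in an example, which leaves two questions:

- *Scope* question: how many hops are needed to separate all nodes of a typical regular graph?
- *Depth* question: how many layers are needed, and can additional layers replace hops?

**What was known.** Later GNN analyses distinguish almost all pairs of $d$-regular graphs with about $(\frac12+\varepsilon)\log_{d-1}n$ hops, using pooling or distance information [3, 5]; see also [4]. Mossel and Sun [6] showed that the neighborhoods become non-isomorphic at radius $\frac12\log_{d-1}(n\log n)+O(1)$. That result concerns isomorphism types, which message passing cannot compute in general.

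**Two thresholds.** We separate what a scope contains from what a GNN can read in it. For the former, we find the exact constant in the neighborhood threshold of Mossel and Sun. For the latter, we find the sharp threshold at $L'=L+1$, the least depth at which any two nodes can differ. These two thresholds are distinct, but at most one hop apart.

**Limits of depth.** Just above the first threshold, a few nodes have very symmetric scopes. These scopes are non-isomorphic, yet they look alike to message passing of every depth. Our one-hop bound is therefore best possible.

## 2 Preliminaries

Fix $d\ge3$ and put $b=d-1$. Let $\mathcal G$ be a uniformly random $d$-regular graph on $n$ nodes, with $dn$ even and identical node features. "W.h.p." means with probability tending to 1 as $n\to\infty$. Logarithms are natural, and constants may depend on $d$.

The scope $\mathcal G_{[v]}$ is the subgraph induced by the nodes within distance $L$ of $v$, rooted at $v$. Let $\mathrm{col}_{L'}(v)$ be the color of $v$ after $L'$ rounds of 1-WL on $\mathcal G_{[v]}$. The output of an $L'$-layer shaDow-GNN at $v$ is a function of this color. With GIN layers, that function can be made injective [2].

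All walks below are non-backtracking. Two roots have the same color after $L'$ rounds exactly when their trees of walks of length at most $L'$ are isomorphic [7].

**Definition 2.1.** (Separation) The $L'$-layer model *separates* $\mathcal G$ if the $n$ colors $\mathrm{col}_{L'}(v)$ are distinct.

We measure the scope by
$$\lambda=\frac{d\,b^{2L+1}}{2(b-1)\,n}.$$
In the range of interest, this is asymptotically the mean number of independent cycles in a scope. One more hop multiplies $\lambda$ by $b^2$.

## 3 Thresholds for Depth and Scope

We study in turn an ideal model that knows the isomorphism type of its scope, the model with $L+1$ layers, and models of unbounded depth. All proofs are in Appendix A.

### 3.1 Expressivity Analysis on the Scope: Isomorphism Perspective

**Theorem 3.1.** *Fix $\varepsilon>0$.*

*(a) If $\lambda\ge(1+\varepsilon)\log n$, then w.h.p. the $n$ rooted scopes are pairwise non-isomorphic.*

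*(b) If $\lambda\le(1-\varepsilon)\log n$, then w.h.p. two scopes are trees, and hence isomorphic.*

Let $L_{\rm iso}$ be the least $L$ for which the scopes are pairwise non-isomorphic. The theorem gives, w.h.p.,
$$L_{\rm iso}=\left\lceil\frac{\log n+\log\log n+\log\frac{2(d-2)}{d(d-1)}+o(1)}{2\log(d-1)}\right\rceil .$$
With fewer hops, no isomorphism-invariant function of the scope can tell all nodes apart.

### 3.2 Expressivity Analysis on $L+1$ Layers: Entropy Perspective

Every walk of length at most $L$ from $v$ stays in the scope, so $L$ layers give all nodes the same color. A walk of length $L+1$ leaves the scope exactly when it is a geodesic.

Call a walk from $v$ *dead* if it is not a prefix of a geodesic of length $L+1$. A *defect of height $j\ge0$* is a dead walk of length $L+1-j$ with no dead proper prefix. Then $\mathrm{col}_{L+1}(v)$ records exactly the positions of the defects in the $d$-regular tree of walks, up to automorphism. A typical cycle produces two defects, but the color does not show how the defects are paired. This suggests the following quantity.

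**Definition 3.2.** Let $m=(m_0,m_1,\dots)$ be nonnegative integers with finite sum $|m|$. An *$m$-sample* consists of independent uniform rays in the infinite rooted $b$-ary tree, of which $m_j$ carry mark $j$. Two samples are *equivalent* if a tree automorphism maps one to the other, preserving marks. Let $q(m)$ be the probability that two independent $m$-samples are equivalent. Put
$$\lambda_j=\lambda(1-b^{-2})b^{-2j},\qquad \nu_j=\frac{2\lambda_j}{db},\qquad I(m)=\sum_{j\ge0}\Big(m_j\log\frac{m_j}{\nu_j}-m_j+\nu_j\Big),$$
$$\Psi(\lambda)=\frac{db}{2}\,\inf_m\big(I(m)-\log q(m)\big).$$

Here $-\log q(m)$ is the order-2 Rényi entropy of the shape of a marked trie. The term $I(m)$ is the cost of an unusual number of defects. Our main result is the following.

**Theorem 3.3.** *Fix $\varepsilon>0$ and let $\lambda=\Theta(\log n)$.*

*(a) If $\Psi(\lambda)\ge(1+\varepsilon)\log n$, then w.h.p. the $(L+1)$-layer model separates $\mathcal G$.*

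*(b) If $\Psi(\lambda)\le(1-\varepsilon)\log n$, then w.h.p. it does not.*

**Proposition 3.4.** *There is $\theta=\theta(d)\in(0,1)$ such that $(1+\theta)\lambda/b^2\le\Psi(\lambda)\le\lambda$ for all large $\lambda$.*

Let $L_{\rm gnn}$ be the least $L$ for which the $(L+1)$-layer model separates $\mathcal G$.

**Corollary 3.4.1.** *W.h.p., $L_{\rm iso}\le L_{\rm gnn}\le L_{\rm iso}+1$.*

**Corollary 3.4.2.** *Follow the model with $L=L_{\rm gnn}$ by one ordinary 1-WL round on the full graph. W.h.p., the resulting multiset of colors distinguishes $\mathcal G$ from every graph not isomorphic to it.*

Thus 1-WL produces one color on a typical regular graph, while decoupling by a single layer produces $n$.

### 3.3 Expressivity Analysis on Unbounded Depth: Symmetry Perspective

**Theorem 3.5.** *If $\lambda\le(1+\frac1{50d})\log n$, then w.h.p. there are nodes $u\neq v$ with $\mathrm{col}_{L'}(u)=\mathrm{col}_{L'}(v)$ for every $L'$. They remain indistinguishable if scope nodes are labeled by their distance to the root and subgraph pooling is allowed.*

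For every large $L$ there is an even $n$ with $1+\frac1{100d}\le\lambda/\log n\le1+\frac1{50d}$. Along these $n$, w.h.p. $L_{\rm iso}=L$ and no depth separates $\mathcal G$ with $L$ hops. So the extra hop in Corollary 3.4.1 cannot be removed.

**Remark on the setting.** Our results concern fixed degree and the full $L$-hop extractor. Like [1, Theorem 3.4], they describe what can be expressed and make no claim about training. We have no closed form for $\Psi$. For unbounded depth, Theorems 3.3 and 3.5 bound the threshold on both sides but do not determine its constant.

## 4 Related Work

**GNNs on regular graphs.** The model and the idea that subgraphs break regularity are due to Zeng et al. [1]. Distance encoding [4], Nested GNNs [3] and $K$-hop GNNs [5] distinguish almost all pairs of regular graphs using neighborhoods of size $n^{1/2+\varepsilon}$. Those results also allow slowly growing degree, and [3] needs few layers because it pools. For fixed degree, we obtain the optimal order of scope size for separating all nodes.

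**Neighborhoods in random graphs.** Bollobás [8] distinguished the nodes of a random regular graph by their distance sequences. The closest work to ours is that of Mossel and Sun [6], who locate the threshold of Theorem 3.1 up to a constant factor in $\lambda$. We follow them in describing a neighborhood by the cycles met during breadth-first search. Ding, Jiang and Ma [9] express the shotgun assembly threshold of sparse Erdős–Rényi graphs through the probability that two random trees are isomorphic. Our $q(m)$ plays a similar role.

**Global color refinement.** Isaev et al. [10] show that, for large degree, 1-WL separates a random regular graph from any non-trivial initial coloring. Their refinement uses the entire graph, whereas ours is confined to a scope.

## 5 Conclusion

We have strengthened the separation between shaDow-GNN and 1-WL to a sharp threshold on almost all regular graphs. With $L+1$ layers, the model distinguishes every node within one hop of the information-theoretic limit, and greater depth cannot always close this gap.

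## A Proofs

We generate $\mathcal G$ by pairing $N=dn$ half-edges uniformly at random. The result is simple with probability bounded away from zero, and is then uniform [11]. So w.h.p. statements transfer to the simple model.

In A.1–A.4 we assume $\lambda=\Theta(\log n)$, so $b^L=n^{1/2+o(1)}$. Theorem 3.1 reduces to this case by monotonicity in $L$. Theorem 3.5 reduces to it by Theorem 3.1(b). Set
$$r=\lceil\sqrt{\log n}\rceil,\qquad R=6r,\qquad K=\lceil(\log n)^{2/3}\rceil .$$
Then $(\log n)^{O(K)}$ and $b^{O(R)}$ are $n^{o(1)}$, while $b^{-rK}=n^{-\omega(1)}$.

We use two bounds from [12]. A Poisson variable of mean $s$ has point probabilities at most $(2es)^{-1/2}$. Two independent such variables agree with probability at most $0.469/\sqrt{2s}<1/(3\sqrt s)$. By conditioning independent Poisson variables on their sum, it follows that a multinomial with $t$ trials and parameters $p_i$ has point probabilities at most
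$$\sqrt{2\pi t}\;e^{1/(12t)}\prod_i(2etp_i)^{-1/2}.\tag{1}$$

### A.1 Proof on the Distribution of Cycles

Fix at most four roots. The *level* of a node is its distance to the nearest root. Expose the graph $F$ of all edges with an endpoint of level less than $R$. Its unpaired half-edges lie at level $R$ and are called *exits*. Let $Z=O(b^R)$ be their number. Distances to an exit are measured to its node.

Make each exit the root of a complete $b$-ary tree of *slots*, with levels $R,\dots,L$. Order the slots by level, and lexicographically within a level. Initially only the exits are filled. A slot is *open* if it holds an unpaired half-edge. Go through the slots in order, revealing the partner of each open one.

- If the partner is in another open slot, the two slots form a *collision*. All slots below them stay empty.
- Otherwise, if the level is less than $L$, the partner belongs to a new node. The other $b$ half-edges of that node fill the child slots.

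This reveals the *explored graph*, induced by the nodes of level at most $L$. It consists of $F$, a tree at each exit, and the set $\chi$ of collision edges.

A pair of slots $x<y$ is a *candidate* if $y$ is an exit or the parent of $y$ precedes $x$. Every collision is a candidate. If the two slots have levels $i,i'$ and exits $e,f$, the *triple* of the candidate is $(\{e,f\},\ell)$, where $\ell=i+i'-2R+1$. For $e\ne f$, this is the length of the path it creates between the exits.

For $1\le\ell\le2(L-R)+1$, exactly $b^{\ell-1}$ candidates have a given triple with $e\neq f$, and at most $b^{\ell-1}/2$ have a given triple with $e=f$. Indeed, odd $\ell$ comes from two slots of equal level. Even $\ell$ comes from consecutive levels, with the deeper slot on the lexicographically earlier side.

Let $\Pi$ be the Poisson process with intensity $1/N$ on each candidate. Its total mass is $O(\log n)$.

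**Lemma A.1.** *Condition on $F$. Then $\Pr(|\chi|>\log^2n)=n^{-\omega(1)}$. Uniformly over sets $\chi_0$ of at most $\log^2n$ candidates,*
$$\Pr(\chi=\chi_0)\le(1+o(1))\Pr(\Pi=\chi_0).$$
*The two sides are asymptotically equal if the slots of $\chi_0$ are distinct and none lies below another.*

*Proof.* There are $O(b^L)$ steps, each a collision with conditional probability $O(b^L/N)$. A binomial tail bound gives the first claim.

If the condition on slots fails, the left side is zero. Otherwise $\chi_0$ determines which slots are open at every step. Let $a_x$ count the other open slots when $x$ is processed, and let $N_x=N-O(b^L)$ count the possible partners. Then
$$\Pr(\chi=\chi_0)=\prod_{\text{collision steps}}\frac1{N_x}\prod_{\text{other steps}}\Big(1-\frac{a_x}{N_x}\Big).$$
The sum of $a_x$ over the other steps counts candidates. It omits only candidates with a slot at or below a slot of $\chi_0$, and these number $O(|\chi_0|b^{L-R}b^L)=o(N)$. Also $\sum a_x^2/N^2=O(b^{3L}/N^2)=o(1)$. The product is therefore $(1+o(1))N^{-|\chi_0|}e^{-\#\text{candidates}/N}$. ∎

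Let $\widehat F$ be $F$ with an infinite $b$-ary tree attached through each exit. Define a Poisson process $\Pi^*$ as follows. For each $1\le\ell\le2(L-R)+1$, it has $\mathrm{Poisson}(Z^2b^{\ell-1}/2N)$ points of length $\ell$. Each point has two independent *ends*. An end is a uniform exit continued by a uniform ray.

The triples of $\Pi^*$ are distributed as those of $\Pi$, plus independent triples with $e=f$ of total mass $O(\lambda b^{-R})=o(1)$. Hence the upper bound of Lemma A.1 also compares the triples of $\chi$ with those of $\Pi^*$.

**Lemma A.2.** *Take $k$ independent random points and a symmetric relation called closeness. Suppose each point is "exceptional" with probability at most $\eta$, and close to any fixed point with probability at most $\eta$, where $k^2\eta\le1$. The probability that at least $s$ points are exceptional or close to another point is at most $(k^2\eta)^{s/2}$.*

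*Proof.* Properly two-color a spanning forest of the closeness graph on all such points. The larger class contains a set of $\lceil s/2\rceil$ points, each exceptional or close to a point outside that set. For a fixed set, condition on the points outside it. The probability is then at most $(k\eta)^{\lceil s/2\rceil}$. Sum over the at most $k^{\lceil s/2\rceil}$ sets. ∎

### A.2 Proof on Reading Cycles from Colors

Take two roots $u,v$. Exposing $F$ takes $n^{o(1)}$ pairings, each meeting a known node with probability at most $n^{-1+o(1)}$. So w.h.p. no pair of roots has three such meetings, and no single root has two. This leaves four types of pairs.

| Type | Components of $F$ | Expected number of pairs, at most |
|---|---|---|
| I | two trees | $n^2$ |
| II | one tree | $n^{1+o(1)}$ |
| III | a tree and a unicyclic graph | $n^{1+o(1)}$ |
| IV | one or two unicyclic graphs | $n^{o(1)}$ |

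In every type, some root has a *free branch*: an edge leading to a pendant tree of $F$ that does not contain the other root. This is clear unless $F$ is connected and unicyclic. In that case, repeatedly delete leaves other than $u,v$. The remainder has average degree 2, and its other nodes have degree at least 2. So $u,v$ cannot both retain degree $d$. A free branch has $b^R$ exits, and thus $Z\ge b^R$.

Call a triple *clean* if $\ell\ge2(L-R-r)$ and its exits are at $F$-distance more than $5r$ from each other and from the exits of all other triples. Apply Lemma A.2 to $\Pi^*$ with $\eta=O(b^{-r})$, and then Lemma A.1. Except with probability $n^{-\omega(1)}$, there are at most $\log^2n$ collisions, of which at most $K$ are unclean.

For $x\in\{u,v\}$, let $h_x(e)\ge R$ be the $F$-distance from $x$ to exit $e$, possibly infinite. We say that $x$ *sees* a point with triple $(\{e,f\},\ell)$, with *mark* $j$, if
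$$j=L-\big\lfloor(h_x(e)+h_x(f)+\ell)/2\big\rfloor\in[0,r).$$
For each end of a point seen by $x$, and each of the at most two shortest paths in $F$ from $x$ to its exit, form the infinite walk that follows this path and then the ray. Give it mark $j$. Let $\omega_x$ be the collection of these marked walks. To define $\omega_x$ for actual collisions, continue their exits by arbitrary rays. A *cell* of $x$ is a walk of length $R$ from $x$.

**Lemma A.3.** *Suppose $\mathcal G$ is simple, $F$ has one of the four types, and at most $K$ collisions are unclean. There are $O(K)$ "spoiled" cells of $x$, extended in total by $O(K)$ elements of $\omega_x$, with the following property. Every other cell is extended either by no element of $\omega_x$ and no defect of height less than $r$, or by exactly one of each, with mark equal to height.*

*In the latter case, if $F$ is a forest, the geodesic from $x$ to the last node of the defect is unique and uses the other exit of the same collision.*

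*Proof.* Let $(\{e,f\},\ell)$ be clean. We claim that every path of length at most $R+5r$ from $x$ to $e$ lies in $F$. Otherwise the path leaves $F$ after at least $R$ steps, and last returns through an exit $e'$ of some collision. If $e'=e$, that excursion has length $\ell$. If $e'\ne e$, more than $5r$ further steps are needed. Both are impossible.

Let $\alpha,\alpha'\ge R$ be the distances in $\mathcal G$ from $x$ to $e,f$, and put $\tau=\alpha+\alpha'+\ell$. If $\tau\le2L+1$, then $\alpha,\alpha'\le R+2r+1$. By the claim, they equal $h_x(e),h_x(f)$, and the corresponding geodesics lie in $F$. If $\tau>2L+1$, then $x$ does not see the collision.

Beyond $e$ and $f$, the explored graph is a path of length $\ell$ with pendant trees. Consider a walk of length at most $L+1$ that follows a geodesic to $e$, takes $i\ge1$ steps along this path, and then possibly turns off it. Any shorter route lies in the explored graph and enters through $e$ or $f$. So the walk is a geodesic exactly when $\alpha+i\le\lfloor\tau/2\rfloor$. If $\tau>2L+1$, there is no defect of this form. Otherwise each geodesic to $e$ continues through $e$ to exactly one defect. Its height is $L-\lfloor\tau/2\rfloor$, and geodesics reach its last node only through $f$.

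Now take any defect of height less than $r$. Its proper prefixes are geodesics, and geodesics from $x$ inside $F$ have length at most $3R$. So it follows a shortest path of $F$ to an exit and leaves there. That exit belongs to a collision, since a geodesic entering a pendant tree remains a geodesic. Declare spoiled the at most $4K$ cells that begin a shortest path of $F$ to an exit of an unclean collision. In all other cells, these defects correspond to elements of $\omega_x$ as described above.

Finally, suppose two elements from clean collisions extend the same cell. Their exits are within distance $4r+2\le5r$, so they coincide. The two shortest paths must then separate after step $R$ and meet again. This can happen only in the cell that begins the unique path from $x$ to the cycle of its component. Declare this cell spoiled too. Each cell has at most two elements from clean collisions, and unclean collisions give at most $4K$ elements in total. ∎

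Suppose now that $\mathrm{col}_{L+1}(u)=\mathrm{col}_{L+1}(v)$. Some isomorphism $g$ of the walk trees carries defects to defects. Discard the cells $c$ and $g(c)$ whenever either is spoiled. Each remaining cell has at most one element, so we can redefine $g$ below depth $R$ to match the rays. Hence, for every choice of rays:

> $(*)$ Some rooted isomorphism $g$ between the walk trees of $\widehat F$ at $u$ and $v$ maps $\omega_u$ to $\omega_v$, preserving marks, after $O(K)$ elements are deleted from each.

By Lemma A.1, it suffices to bound the probability of $(*)$ under $\Pi^*$, on the event that there are at most $\log^2n$ points.

We record one calculation. Suppose the component of $x$ is a tree. A uniform ray from $x$ uses exit $e$ with probability $\mu_x(e)=1/(db^{h_x(e)})$. With $\tau=h_x(e)+h_x(f)+\ell$, the intensity of the ordered triple $(e,f,\ell)$ is
$$\frac{b^{\ell-1}}{2N}=\frac{d\,b^{\tau-1}}{2n}\,\mu_x(e)\mu_x(f).\tag{2}$$
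Thus $x$ sees $\mathrm{Poisson}(\lambda_j)$ points of each mark $j<r$, and their ends are independent uniform rays from $x$.

### A.3 Proof on Separation

*Proof of Theorem 3.3(a).* We bound the probability of $(*)$ by $n^{o(1)}e^{-2\Psi}$ in type I, by $n^{o(1)}e^{-\Psi}$ in types II and III, and by $n^{-\Omega(1)}$ in type IV. A union bound using the table then proves the claim.

**Type IV.** Say $u$ has a free branch. Consider the points with both ends in this branch that $u$ sees with mark 0. Their number $k$ is Poisson with mean $\lambda_0/d^2$. Node $v$ sees none of them, because $h_v\ge h_u+1$ on the branch. Except with probability $n^{-\Omega(1)}$, we have $\lambda_0/(2d^2)\le k\le\log^2n$. Condition on $k$ and on all other points. This fixes $\omega_v$.

For a small constant $\zeta>0$, choose $a$ with $M=db^{a-1}\in[\zeta\lambda/b,\zeta\lambda]$. Count the elements of $\omega_u$ by their first $a$ steps. There are at most $(d!)^M$ restrictions of $g$ to depth $a$. So $(*)$ allows at most $(d!)^Mn^{o(1)}$ count vectors. The $2k$ unexposed ends fall independently and uniformly into $M/d$ bins. By (1), each vector has probability at most $n^{o(1)}(4ekd/M)^{-M/(2d)}$. For small $\zeta$, the total is at most $n^{o(1)}e^{-M}=n^{-\Omega(1)}$.

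**Types I–III: selecting blocks.** An *$x$-block* is the set of rays from $x$ with two given first steps. Each root has $db$ blocks. Fix one of the $O(1)$ restrictions of $g$ to depth 2. We select disjoint blocks of two kinds. A *couple* is a $u$-block together with its image under $g$. A *single* is a block whose counterpart under $g$ is disjoint from all singles. The *weight* of the selection is the number of couples plus half the number of singles.

- In type I, take all $db$ couples.
- In type III, take the $db$ blocks of the root of the tree component as singles.
- In type II with $u,v$ non-adjacent, consider the $db-1$ blocks of $u$ other than the one leading to $v$, and the $b^2$ blocks of $v$ that start away from $u$. These are disjoint and contain at least $b^2-1\ge db/2$ couples.
- In type II with $u,v$ adjacent, consider the $b^2$ blocks of each root that start away from the other. They contain at least $2b^2-db=b^2-b$ couples. This is at least $db/2$ when $d\ge4$.

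There remains the case of adjacent roots with $d=3$. Let $A_0,A_1,A_2$ be the branches at $u$ and $B_0,B_1,B_2$ those at $v$, where $A_0,B_0$ start along the edge $uv$. If $g(A_0)=B_0$, there are four couples. Otherwise relabel so that
$$g(A_0)=B_1,\qquad g(A_1)=B_0,\qquad g(A_2)=B_2 .$$
Take the two couples in $A_2\cup B_2$. Now $B_2$ is also a $u$-block inside $A_0$, and its image is a $v$-block inside $B_1$. Likewise $A_2$ is a $v$-block whose preimage is a $u$-block inside $A_1$. Take this image and this preimage as singles. The weight is $3=db/2$.

So the weight is $db$ in type I and at least $db/2$ in types II and III. In all cases, $h_u$ and $h_v$ are constant on the exits of each selected block.

**Types I–III: counts.** For a selected $x$-block $A$, let $m_A$ count the elements of $\omega_x$ in $A$ by mark. There are $(\log n)^{O(r)}=n^{o(1)}$ possible lists $(m_A)$.

Give an end the value $z_{A,j}\ge0$ if it is counted in $m_{A,j}$, and the value 1 otherwise. This is well defined because the blocks are disjoint. The values $z,z'$ at the two ends of a point satisfy $zz'-1\le\frac12(z^2-1)+\frac12(z'^2-1)$. By (2), $\mathbb E\,m_{A,j}=\nu_j$. The exponential formula for Poisson processes gives
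$$\mathbb E\prod_{A,\,j<r}z_{A,j}^{m_{A,j}}\le\exp\Big(\frac12\sum_{A,\,j<r}\nu_j(z_{A,j}^2-1)\Big).$$
For a prescribed list, choose $z_{A,j}^2$ to be its entry divided by $\nu_j$. Since $\sum_{j\ge r}\nu_j=o(1)$, that list has probability at most
$$\exp\Big(-\frac12\sum_AI(m_A)+o(1)\Big).\tag{3}$$

**Types I–III: shapes.** Condition on the length of every point, on which selected block contains each end, and on the exact position of all ends outside these blocks. This fixes the marks. The selected blocks now carry independent $m_A$-samples.

Put $\beta=e^{-2\Psi/(db)}\le1$, so that $q(m)\le\beta e^{I(m)}$ for all $m$. Deleting one ray increases $I$ by at most $1+\log\lambda$. Thus $O(K)$ deletions increase it by $o(\log n)$, and they can be chosen in $n^{o(1)}$ ways. A couple $(A,B)$ therefore matches as in $(*)$ with probability at most
$$n^{o(1)}\beta\,e^{(I(m_A)+I(m_B))/2}.$$
After the couples are exposed, each single must match a fixed configuration. An $m$-sample lies in any given equivalence class with probability at most $\sqrt{q(m)}$. So a single $A$ matches with probability at most $n^{o(1)}\beta^{1/2}e^{I(m_A)/2}$.

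Multiply these bounds by (3) and sum over the lists. The terms in $I$ cancel, leaving $n^{o(1)}\beta^{\text{weight}}$, as required. ∎

*Proof of Theorem 3.1(a).* Pairs of type III have non-isomorphic scopes. The type IV bound above did not use the hypothesis on $\Psi$, so it still applies.

In types I and II, choose $a$ with $M=db^{a-1}=\Theta(\lambda^{2/3})$. Fix one of the at most $(d!)^M=n^{o(1)}$ isomorphisms $g$ between the depth-$a$ walk trees. A point seen by $x$ has an unordered pair of length-$a$ prefixes from $x$. Say that a point seen by $u$ and a point seen by $v$ are *linked* if $g$ maps the first pair to the second. A point may be linked to itself.

Suppose $g$ comes from an isomorphism of scopes. That isomorphism preserves defects and the geodesics to their last nodes. By Lemma A.3, all but $O(K)$ seen points have a link.

Let $\Lambda$ be the mass of points seen by some root, $S$ the mass seen by both, and $\Phi\le S$ the mass of self-linked points. Then $\Lambda=2\lambda-S-o(1)$. By (2), the points linked to a given point have mass at most $\eta=4\lambda/M^2=o(1)$.

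Take a maximal matching of distinct linked points, say with $i$ pairs. Apart from the $O(K)$ exceptions, every unmatched seen point is self-linked or linked to a matched point. So these points lie in a set of mass at most $\Phi+2i\eta$. Sum over the exceptions and the matching using the multivariate Mecke formula. The probability is at most
$$(1+\Lambda)^{O(K)}\sum_{i\ge0}\frac{(\Lambda\eta)^i}{i!}\,e^{-\Lambda+\Phi+2i\eta}=n^{o(1)}e^{-(\Lambda-\Phi)}.$$
In type I, $S=\Phi=0$, which gives $n^{o(1)}e^{-2\lambda}$. In type II it suffices to show $\Lambda-\Phi\ge(1-o(1))\lambda$.

**Non-adjacent roots.** Let $V$ be the set of rays from $v$ that start away from $u$. A uniform ray from $v$ misses $V$ with probability $1/d$. A uniform ray from $u$ lies in $V$ with probability at most $1/(db)$. Split the shared points according to whether they have an end in $V$. This gives $S\le\lambda(1/d^2+2/(db))\le4\lambda/9$, and so $\Lambda-\Phi\ge2\lambda-2S-o(1)\ge\lambda$.

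**Adjacent roots.** Here $\Lambda\ge\lambda-o(1)$, and we show $\Phi=O(\lambda/M)$. For a self-linked point, one possibility is that $g$ maps the $u$-prefix of one end to the $v$-prefix of the other. Given the first end, this has probability $O(1/M)$. The other possibility is that $g$ maps the $u$-prefix of an end to its own $v$-prefix. If that end is $x_0=u,x_1=v,x_2,\dots$, then $x_{i+1}=g(x_i)$, which determines its prefix. An end on the other side of $uv$ is determined likewise by $g^{-1}$. This too has probability $O(1/M)$.

A union bound over pairs completes the proof. ∎

### A.4 Proof on Non-Separation

Take one root with $F$ a tree, identified with a fixed ordered tree through the half-edge labels. A *pattern* $\pi$ is a set of at most $\frac18\log^2n$ triples, all clean.

A node *has pattern $\pi$* if its $F$ is a tree and its scope is obtained from $F$ by adding disjoint paths as specified by $\pi$, and then pendant trees. By regularity, $\pi$ determines the scope up to isomorphism. Let $p(\pi)$ be the probability that the one-root process $\Pi^*$ has exactly these triples:
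$$p(\pi)=e^{-\lambda+o(1)}\prod_{(\{e,f\},\ell)\in\pi}\frac{b^{\ell-1}}N .$$

**Lemma A.4.** *Take disjoint classes of patterns with total $p$-weights $w_1,w_2,\dots$. If $\sum_iw_i^2\ge n^{-2+\varepsilon}$ for a fixed $\varepsilon>0$, then w.h.p. two distinct nodes have patterns in the same class.*

*Proof.* Fix distinct nodes $u_1,\dots,u_k$ with $k\le4$, and patterns $\pi_1,\dots,\pi_k$. Let $E$ be the event that the nodes are at pairwise distance more than $2R$, each $u_i$ has pattern $\pi_i$, and their joint exploration has at most $\log^2n$ collisions. We first prove that, uniformly,
$$\Pr(E)=(1+o(1))\prod_ip(\pi_i).\tag{4}$$

The event $E$ requires $F$ to be $k$ disjoint trees, which has probability $1-o(1)$. Condition on such an $F$. Removing the collisions splits the explored graph into $k$ trees, the *territories* of the roots. A collision is *internal* if both slots belong to one territory, and *crossing* otherwise. Under $\Pi$, the $k$ internal parts and the crossing part are independent.

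Call a crossing collision *bad* if one of its slots has level less than $0.9L$, or shares its level-$\lfloor L/2\rfloor$ ancestor with a slot of another collision. For $k\ge2$ there are $\Theta(b^{2L})$ crossing candidates. Of these, $O(b^{1.8L})$ have a slot of level less than $0.9L$, and $O(b^{1.5L})$ have a slot below a given level-$\lfloor L/2\rfloor$ slot. Condition on the internal part and apply Lemma A.2 with $\eta=n^{-1/10+o(1)}$. Under $\Pi$, for every $s\ge1$,
$$\Pr\big(\text{at least }s/2\text{ bad collisions},\ |\Pi|\le\log^2n\ \big|\ \text{internal part}\big)\le n^{-s/50}.\tag{5}$$

**Lower bound in (4).** Suppose the internal triples are exactly $\pi_1,\dots,\pi_k$ and no crossing collision is bad. The slot condition of Lemma A.1 then holds. A walk of length at most $L$ from $u_i$ that leaves its territory has at most $0.1L$ steps left. It therefore meets no further collision. So crossing collisions add only pendant trees to the scope, and $u_i$ has pattern $\pi_i$. Lemma A.1 and (5) give the lower bound.

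**Upper bound in (4).** On $E$, each internal collision of $u_i$ closes a different path of $\pi_i$, since the scope has no other cycles or paths between exits outside its $F$. Call the remaining paths of $\pi_i$ *missing*.

A missing path must leave the territory of $u_i$. Otherwise it would contain an internal collision and would be the path closed by it. Consider its first and last crossing collisions. If neither has a slot of level less than $0.9L$, the part between them has length at most $2L+1-1.8L$. In that case the first crossing and the next collision along the path have slots with a common level-$\lfloor L/2\rfloor$ ancestor.

Either way, the path contains a bad collision incident to the territory of $u_i$. The paths of a pattern are disjoint, so one collision serves at most two missing paths in this way. Thus $s$ missing paths force at least $s/2$ bad collisions.

Omitting a triple multiplies the Poisson probability of the internal part by $N/b^{\ell-1}=n^{o(1)}$. The $s$ missing paths can be chosen in at most $(\log^2n)^s$ ways. By Lemma A.1 and (5),
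$$\Pr(E)\le(1+o(1))\prod_ip(\pi_i)\sum_{s\ge0}\big(n^{-1/50+o(1)}\big)^s,$$
which proves (4).

**Second moment.** Select each node independently with probability $\delta=n^{-\varepsilon/4}$. Retain a selected node if no other selected node is within distance $2R$. Given the graph, two nodes at distance more than $2R$ are both retained with probability $(1-o(1))\delta^2$.

Let $X$ count ordered pairs of distinct retained nodes with patterns in the same class. Put $Y=(\delta n)^2\sum_iw_i^2\ge n^{\varepsilon/2}$. By (4), $\mathbb EX\ge(1-o(1))Y$. Splitting pairs of pairs by their overlap gives
$$\mathbb EX^2\le(1+o(1))\Big(Y^2+4(\delta n)^3\sum_iw_i^3+2Y\Big)+o(1).$$
The last term covers explorations with more than $\log^2n$ collisions. Since $\sum w_i^3\le(\sum w_i^2)^{3/2}$, the right side is $(1+o(1))Y^2$. Hence $X>0$ w.h.p. ∎

*Proof of Theorem 3.1(b).* Apply Lemma A.4 to the empty pattern, whose weight is $e^{-\lambda+o(1)}$. ∎

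*Proof of Theorem 3.3(b).* Choose $m$ within 1 of the infimum defining $\Psi$. Set its entries with $j\ge r$ to zero. This does not decrease $q$, and it increases $I$ by at most $o(1)$. Comparison with $m=0$ shows that $I(m)$ and $-\log q(m)$ are $O(\lambda)$. In particular, $|m|=O(\lambda)$.

Call a ray of a sample *crowded* if it shares its first $3r$ steps with another ray. By Lemma A.2, an $m$-sample has at least $K$ crowded rays with probability $n^{-\omega(1)}=o(q(m))$. Equivalent samples remain equivalent when their crowded rays are deleted. A union bound over the deleted sets therefore yields $m'\le m$, with $|m-m'|\le K$, such that two independent $m'$-samples are equivalent and have no crowded rays with probability at least $n^{-o(1)}q(m)$. As before, $I(m')\le I(m)+o(\log n)$.

In the one-root process $\Pi^*$, require that every point is seen and that each of the $db$ blocks has count vector $m'$. This needs $dbm_j'/2$ points of mark $j$, an integer because $db$ is even. For each $j<r$, apply Stirling's formula to the Poisson number of points and to the equal division of their ends among the blocks. The requirement has probability at least
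$$(\log n)^{-O(r)}\exp\Big(-\frac{db}2I(m')\Big).$$
Conditionally, the blocks carry independent $m'$-samples. So two independent copies of $\Pi^*$ meet the requirement, have no crowded rays, and are equivalent in every block, with probability at least
$$n^{-o(1)}\big(e^{-I(m)}q(m)\big)^{db}\ge n^{-o(1)}e^{-2\Psi}.$$

On this event all exits in each copy are at distance at least $6r-2>5r$, and all lengths are at least $2(L-R-r)$. So both copies are patterns. The defects of their scopes correspond to the marked ends, at most one per cell. A tree automorphism matches these defects, so the two scopes give the same $\mathrm{col}_{L+1}$.

Classify all patterns by this color. Then $\sum_iw_i^2\ge n^{-2+2\varepsilon-o(1)}$, and Lemma A.4 applies. ∎

*Proof of Theorem 3.5.* Choose $a\ge2$ so that the integer $k=db^{a-1}/2$ lies in $[\lambda/(2e^3b),\,\lambda/(2e^3)]$. Consider the sets of $k$ triples that all have the maximum length $2(L-R)+1$ and use exactly one exit below each of the $2k$ nodes of depth $a$. They are patterns, since $a=O(\log\log n)$. Points of maximum length have mass $(1-1/b)\lambda\ge\lambda/2$. So these patterns have total weight
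$$w\ge e^{-\lambda+o(1)}\frac{(\lambda/2)^k}{k!}\cdot\frac{(2k)!}{(2k)^{2k}}\ge e^{-\lambda+o(1)}\Big(\frac{\lambda}{2e^2k}\Big)^k\ge\exp\Big(-\lambda+\frac{\lambda}{41d}+o(1)\Big).$$
Since $(1+\frac1{50d})(1-\frac1{41d})<1$, Lemma A.4 gives two nodes with such patterns w.h.p.

Each such scope is a complete $d$-regular tree of depth $L$ with a matching on $2k$ leaves, one below each node of depth $a$. Call the union of the tree paths from the root to these leaves the *core*. Classify the nodes by their distance to the root and their distance to the core.

A core node of depth less than $a$ has only core children. A core node of depth in $[a,L)$ has exactly one core child. A core node of depth $L$ is adjacent to its parent and to one other such node. All remaining nodes lie in complete pendant trees.

Thus the class sizes, and the number of neighbors that a node of one class has in another, do not depend on the pattern. By induction on rounds, the 1-WL color of a node depends only on its class, even with distance labels. So the two roots have equal colors at every round, and their scopes have equal multisets of colors. ∎

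### A.5 Proof on the One-Hop Gap

*Proof of Proposition 3.4.* The choice $m=0$ gives $\Psi\le\lambda$.

For the lower bound, let $\rho(s)$ be the probability that two independent samples, each of $\mathrm{Poisson}(s)$ unmarked rays, are equivalent. Put
$$\kappa=(b!)^{1/(b-1)},\qquad\gamma=-\log(1-b^{-2}).$$
The AM–GM inequality gives $\kappa\le(b+2)/2$. Since $b^2\gamma$ decreases with $b$, we also have $b^2\gamma\le4\log(4/3)$. We claim that
$$\kappa\rho(s)e^{\gamma s}\le0.95\qquad\text{for }3b/4\le s\le3b^2/4.\tag{6}$$

**The range $(b+2)^2/16\le s\le3b^2/4$.** Equivalent samples have equal size, so $\rho(s)\le1/(3\sqrt s)$. The left side of (6) is then at most $(b+2)e^{\gamma s}/(6\sqrt s)$, which is log-convex in $s$. At the lower endpoint it is at most $\frac23\cdot\frac43<0.95$. At the upper endpoint it is at most $\frac2{3\sqrt3}(\frac43)^3<0.95$.

**The range $3b/4\le s<(b+2)^2/16$.** This range is empty unless $b\ge8$. In that case $\kappa\le5b/8$ and $s<b^2/10$. The $b$ subtrees at the root receive independent Poisson numbers of rays, of mean $\mu=s/b\ge3/4$. Their residues modulo 3 have probabilities
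$$p_i=\tfrac13\Big(1+2y\cos\big(\tfrac{\sqrt3}2\mu-\tfrac{2\pi i}3\big)\Big),\qquad i=0,1,2,\qquad y=e^{-3\mu/2}<\tfrac13 .$$
Hence $p_0p_1p_2\ge(1-3y^2-2y^3)/27\ge16/729$. Equivalent samples have the same number of subtrees with each residue. By (1) with $t=b$, we get $\rho(s)\le1.35/b$. The left side of (6) is at most $\frac58\cdot1.35\cdot(4/3)^{0.4}<0.95$. This proves (6).

**Extension to large $s$.** Summing over the matchings of the subtrees at the root gives $\rho(bs)\le b!\,\rho(s)^b$. Equivalently, $\kappa\rho(bs)\le(\kappa\rho(s))^b$. With (6), this yields $\kappa\rho(s)\le e^{-(\gamma+0.05/b^2)s}$ for all $s\ge3b/4$.

Forget the marks and condition both Poisson sizes to equal $|m|$. This gives $q(m)\le O(|m|+1)\,\rho(|m|)$. So for $\gamma'=\gamma+0.04/b^2$ we have $-\log q(m)\ge\gamma'|m|-O(1)$ for every $m$. Minimizing each coordinate over the nonnegative reals,
$$\Psi(\lambda)\ge\frac{db}2\sum_j\nu_j(1-e^{-\gamma'})-O(1)=\lambda(1-e^{-\gamma'})-O(1).$$
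Finally, $1-e^{-\gamma'}>1-e^{-\gamma}=b^{-2}$. ∎

*Proof of Corollary 3.4.1.* Isomorphic scopes give equal colors, so $L_{\rm iso}\le L_{\rm gnn}$. Let $L_1$ be the least $L$ with $\lambda\ge(1-\theta/3)\log n$. By Theorem 3.1(b), w.h.p. $L_{\rm iso}\ge L_1$. At $L=L_1+1$ we have $\lambda=\Theta(\log n)$ and
$$\Psi(\lambda)\ge(1+\theta)(1-\theta/3)\log n\ge(1+\theta/3)\log n .$$
Theorem 3.3(a) gives $L_{\rm gnn}\le L_1+1$ w.h.p. ∎

*Proof of Corollary 3.4.2.* Suppose a graph $\mathcal H$ yields the same multiset. Its nodes then carry the same $n$ distinct colors $\mathrm{col}_{L+1}$, which defines a bijection with the nodes of $\mathcal G$. The extra round records the colors of each node's neighbors. So the bijection preserves adjacency and is an isomorphism. ∎
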